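\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sW}{\mathsf{W}_1}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Tails Are Critical for Measure-to-Measure Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field description of a transformer replaces a long context by a probability measure. For networks without normalization layers, it is known to be valid at every depth when the tokens are sub-Gaussian. We determine where this description ends. An attention layer turns tails $\exp(-r^p)$, $1<p<2$, into tails $\exp(-r^{p(p-1)})$, and iterating this rule gives a critical depth $D(p)=\log_3\frac{1}{2-p}+O(1)$. Every transformer with at most $D(p)$ layers has a continuous mean-field operator, whose optimal modulus of continuity and sample complexity we find. Every nondegenerate transformer with more layers has none, however small its weights. We deduce the largest convex class containing a Gaussian on which all transformers are defined, and we show that H\"older stability characterizes sub-Gaussianity. Past the critical depth, attention concentrates on a vanishing fraction of the tokens, and a transformer can have a mean-field output and a long-context limit that differ. The instability can also be put to use. If the tokens carry random tags with any tail exponent $p\in(1,2)$, then one fixed transformer retrieves a single token from arbitrarily long contexts, at the optimal depth $D(p)+2$, and another is a universally consistent in-context regressor. Neither is possible with sub-Gaussian tags.
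\end{abstract}

\section{Introduction}

A transformer \citep{vaswani} without masks or positional encodings sees its context only through the empirical distribution of the tokens. A long context is therefore commonly modeled by a probability measure, and the network by an operator on measures \citep{vuckovic,sander,geshkovski}. This \emph{mean-field} description underlies much of the current theory. It also matters in practice when one network must act on particle ensembles of different sizes, as in learned Bayesian inference and filtering \citep{baptista}. In those applications the token distribution has unbounded support. It is then unclear whether the operator exists, and whether long contexts approach it.

\citet{cole} settled both points for sub-Gaussian tokens. They proved that transformers of any depth preserve sub-Gaussianity, are H\"older continuous in the Wasserstein distance, and converge at a polynomial rate in the context length. Their hypothesis is much stronger than what one layer needs, since a single layer is defined as soon as the tails decay faster than exponentially \citep{hargenrader,baptista}. This raises a basic question. Is the Gaussian tail a convenience of the proof, or do deep transformers behave differently on its two sides?

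We show that they behave differently. The mechanism is easy to describe informally. Suppose that a fraction $\exp(-r^p)$ of the tokens has norm about $r$, where $1<p<2$. A query of norm $r$ attends to the keys whose norm $s$ maximizes $rs-s^p$, that is, $s\approx r^{1/(p-1)}$. The layer moves the query out to norm $s$. The tail exponent thus changes by the rule
\[
p\longmapsto p(p-1).
\]
The Gaussian exponent $2$ is a repelling fixed point of this map, with derivative $3$. Every smaller exponent drops to $1$ or below after a few steps, and at that point the softmax integrals diverge. We prove that this picture is exact, and we study what a transformer does on finite contexts once its mean-field description has broken down.

\subsection{Main Contributions}

Let $p_\ell$ be the $\ell$-th iterate of $p$ under the map above, and let $D(p)$ be the first $\ell$ with $p_\ell\le1$.

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
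\item \textbf{Critical depth.} On measures with tail exponent $p$, all transformers of depth $L\le D(p)$ are defined and continuous. No nondegenerate transformer of greater depth is defined. For two layers, the threshold exponent is the golden ratio (Section~\ref{sec:depth}).

\item \textbf{Sample complexity.} For $L\le D(p)$ and $p<2$, the error made with $N$ tokens is $\exp(-\Theta((\log N)^{p_L/p}))$ for every nondegenerate transformer. No estimator has a better worst-case rate (Section~\ref{sec:sample}).

\item \textbf{Necessity of Gaussian tails.} Among convex classes of measures that contain a standard Gaussian, the largest on which all transformers are defined consists of the measures with tails at most $\exp(-r^{2-o(1)})$. H\"older continuity forces exact sub-Gaussianity (Section~\ref{sec:converse}).

\item \textbf{Behavior past the critical depth.} In layer $D(p)+1$, almost all tokens attend to a vanishing fraction of the context and acquire norm of order $(\log N)^{1/p}$. For isotropic data and identity weights, we compute the rescaled limit at all depths. We also construct a transformer whose mean-field output is $\delta_0$ but whose output on long contexts is $\delta_1$ (Section~\ref{sec:beyond}).

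\item \textbf{Retrieval and in-context learning.} With random tags of tail exponent $p<2$, fixed weights suffice for retrieval at all large context lengths and for universally consistent regression. With sub-Gaussian tags they do not. For Gaussian tags and bounded weights, retrieval takes $\log_3\log\log N+O(1)$ layers (Section~\ref{sec:compute}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Regularity and sample complexity of transformers.}
For compactly supported tokens, attention is Lipschitz and the mean-field limit holds at all depths \citep{vuckovic,castin24,chen26}. For sub-Gaussian tokens, \citet{bohbot} and \citet{boursier} prove polynomial convergence rates, and \citet{nyang} finds the sharp exponents for one head on Gaussian data. The closest work to ours is that of \citet{cole}. We use their architecture and their device of estimating a head through the cumulant generating function. At $p=2$, our Theorems~\ref{thm:stable} and~\ref{thm:sample}(a) reduce to their stability and convergence results. \citet{baptista} call convergence to the mean-field output \emph{ensemble consistency} and prove it for networks with normalization. \citet{hargenrader} show that one softmax layer is undefined on Pareto tails. In these works the tail hypothesis does not depend on the depth.

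\paragraph{Growth of tails with depth.}
The duality between the tail exponent $p$ and the growth exponent $p/(p-1)$ of the cumulant generating function is classical \citep{kasahara}. \citet{castin25} show that attention acts affinely on Gaussian inputs, and that the covariance can blow up in the infinite-depth model. \citet{nyang} shows that the output of a head saturates at the edge of a Gaussian sample when the scores grow with $N$; the same saturation appears here with fixed weights. Tails also get heavier with depth in Bayesian neural networks \citep{vladimirova}, where the cause is the randomness of the weights.

\paragraph{Sharp attention on long contexts.}
A fixed softmax transformer on bounded tokens gives each token vanishing influence \citep{hahn,velickovic}, and it cannot localize enough to remove its bias as an in-context regressor \citep{nagler}. Known remedies include scaling the scores by $\log N$ \citep{chiang,chen25} and using positional encodings that grow with $N$ \citep{ayang}. In our fixed-depth constructions, neither the weights nor the law of a token depends on $N$. The network produces the growing scale itself. Random features have been used to strengthen graph networks \citep{abboud}, where they serve to distinguish nodes; here it is their tail that matters.

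\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, $B(x,r)$ for a closed ball, and $B_r=B(0,r)$. The $1$-Wasserstein distance is $\sW$, and $F_\#\mu$ is the pushforward of $\mu$ by $F$. The empirical measure of iid samples $x_1,\dots,x_N\sim\mu$ is $\mu_N$. Positive constants $c,C$ may change from line to line and never depend on $N$. We write $a\asymp b$ if $cb\le a\le Cb$. An event holds \emph{with high probability} if its probability tends to $1$ as $N\to\infty$.

\section{Background}

\subsection{Mean-Field Transformers}

A multi-head attention layer is the in-context map
\begin{equation}\label{eq:layer}
\Gamma(\nu,x)=x+\sum_{h=1}^H W_h\frac{\int e^{\ip{x}{A_hy}}V_hy\,\nu(dy)}{\int e^{\ip{x}{A_hy}}\,\nu(dy)} .
\end{equation}
If the cumulant generating function $\Lambda_\nu(\xi)=\log\int e^{\ip{\xi}{y}}\nu(dy)$ is finite everywhere, the $h$-th summand equals $W_hV_h\nabla\Lambda_\nu(A_h^\top x)$. Convexity, the identity $\Lambda_\nu(0)=0$, and Jensen's inequality give
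\begin{equation}\label{eq:convex}
\ip{\xi}{\nabla\Lambda_\nu(\xi)}\ \ge\ \Lambda_\nu(\xi)\ \ge\ -|\xi|\int|y|\,\nu(dy).
\end{equation}

For an in-context map $G$, write $G[\nu]=G(\nu,\cdot)_\#\nu$ for its output law. In-context maps compose by $(G_2\diamond G_1)(\nu,x)=G_2(G_1[\nu],G_1(\nu,x))$. A \emph{transformer of depth $L$} is a composition
\[
\sT=\phi_L\diamond\Gamma_L\diamond\cdots\diamond\phi_1\diamond\Gamma_1\diamond\phi_0 ,
\]
where the $\phi_\ell$ are ReLU networks acting on single tokens. They may have biases and may change the dimension. We write $\sT_\ell$ for the composition that ends with $\phi_\ell$. On a finite context, the output at a token $x_i$ is $\sT(\frac1N\sum_j\delta_{x_j},x_i)$.

A layer is \emph{defined at $\nu$} if its integrals converge absolutely for $\nu$-almost every $x$. A transformer is defined at $\mu$ if each layer is defined at the law that reaches it. Whenever we prove that a transformer is defined, the integrals converge for every $x$.

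For $B\ge1$, a transformer is \emph{$B$-bounded} if $\|A_h\|$, $\sum_h\|W_hV_h\|$, $\Lip(\phi_\ell)$ and $|\phi_\ell(0)|$ are at most $B$ in every layer. It is \emph{nondegenerate} if every layer has one head, with $A$ and $WV$ invertible, and every $\phi_\ell$ is a bi-Lipschitz bijection of $\R^d$. For example, $\phi_\ell$ may be the identity or a residual map $x+\psi(x)$ with $\Lip(\psi)<1$.

\begin{remark}
As in \citet{cole}, the architecture has no normalization layers. Normalizing the keys and values makes them bounded and prevents the growth of tails studied here.
\end{remark}

\subsection{Sub-Weibull Distributions and the Critical Depth}

For $0<p\le2$ and $K\ge1$, define the sub-Weibull classes
\[
\SW_{p,K}=\Bigl\{\mu:\int\exp\bigl((|x|/K)^p\bigr)\,\mu(dx)\le e\Bigr\},\qquad \SW_p=\bigcup_{K\ge1}\SW_{p,K}.
\]
The class $\SW_2$ is that of the sub-Gaussian measures. We call $\mu$ \emph{regular of exponent $p$} if $\mu\in\SW_p$ and $\mu$ has a density bounded below by $\exp(-C(1+|x|)^p)$ for some $C$. The basic example has density proportional to $e^{-|x|^p}$.

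For $1<p\le2$, set
\[
p_0=p,\qquad p_{\ell+1}=p_\ell(p_\ell-1),\qquad D=D(p)=\min\{\ell:p_\ell\le1\},
\]
with $D(2)=\infty$. Then $L\le D(p)$ if and only if $p>\tau_L$, where $\tau_1=1$ and $\tau_{L+1}=(1+\sqrt{1+4\tau_L})/2$. Numerically,
\[
\tau_2\approx1.618,\quad\tau_3\approx1.867,\quad\tau_4\approx1.955,\quad\tau_5\approx1.985,\quad\tau_6\approx1.995 .
\]
For instance, $D(1.99)=5$. We call $p$ \emph{exceptional} if $p_D=1$, that is, if $p$ is one of the $\tau_L$.

The gaps $g_\ell=2-p_\ell$ satisfy $g_{\ell+1}=g_\ell(3-g_\ell)$. For $p<2$ they at least double until step $D$, so $\sum_{\ell<D}g_\ell<2$. Since $g_D=3^Dg_0\prod_{\ell<D}(1-g_\ell/3)$ lies in $[1,2)$, we get
\[
D(p)=\log_3\frac1{2-p}+O(1).
\]
Throughout, $M=(\log N)^{1/p}$. This is the order of the largest of $N$ samples from a regular law.

\section{Main Results}

\subsection{The Critical Depth Is Sharp}\label{sec:depth}

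Up to the critical depth, the mean-field theory holds for all weights.

\begin{theorem}\label{thm:stable}
Let $1<p\le2$ and $K\ge1$, and let $\sT$ be a transformer of depth $L\le D(p)$. Then $\sT$ is defined on $\SW_{p,K}$ and maps it into $\SW_{p_L,K'}$ for some $K'$. There are $c,C>0$ such that, for all $\mu,\mu'\in\SW_{p,K}$ and $s\ge0$,
\begin{equation}\label{eq:modulus}
\sW(\mu,\mu')\le e^{-s}\quad\Longrightarrow\quad\sW\bigl(\sT[\mu],\sT[\mu']\bigr)\le C\exp\bigl(-c\,s^{p_L/p}\bigr).
\end{equation}
For each $R$, the map $(\mu,x)\mapsto\sT(\mu,x)$ is bounded and uniformly continuous on $\SW_{p,K}\times B_R$.
\end{theorem}

One more layer destroys the mean-field operator, and no special choice of weights is needed for this.

\begin{theorem}\label{thm:sharp}
Let $1<p<2$, and let $\mu$ be regular of exponent $p$ on $\R^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A nondegenerate transformer $\sT$ of depth $L$ is defined at $\mu$ if and only if $L\le D(p)$. In that case, $\sT[\mu]$ is regular of exponent $p_L$.
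\item Suppose that $\mu$ is symmetric and $p$ is not exceptional. Fix $H,k\ge1$, let all $\phi_\ell$ be the identity, and write $A_h=P_h^\top Q_h$, where $P_h,Q_h,V_h,W_h^\top\in\R^{k\times d}$. For Lebesgue-almost every choice of these matrices in all layers, the transformer of depth $L$ is defined at $\mu$ if and only if $L\le D(p)$.
\end{enumerate}
\end{theorem}

Part (b) covers multi-head attention with heads of any rank at Gaussian initialization. For part (a), the main task is to keep the tails heavy in every direction, since the next layer may look in any of them. We do this by showing that each layer is a coercive, and hence surjective, map of $\R^d$. The proofs are in Appendix~\ref{app:depth}.

\subsection{Optimal Sample Complexity}\label{sec:sample}

\begin{theorem}\label{thm:sample}
Let $1<p\le2$ and $K\ge1$, and let $\sT$ have depth $L\le D(p)$. The following bounds hold for all large $N$.
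\begin{enumerate}[label=\textup{(\alph*)}]
\item We have
\[
\sup_{\mu\in\SW_{p,K}}\E\,\sW\bigl(\sT[\mu_N],\sT[\mu]\bigr)\le\exp\bigl(-c(\log N)^{p_L/p}\bigr).
\]
\item If $p<2$, $\sT$ is nondegenerate, and $\mu$ is regular of exponent $p$, then
\[
\E\,\sW\bigl(\sT[\mu_N],\sT[\mu]\bigr)\ge\exp\bigl(-C(\log N)^{p_L/p}\bigr).
\]
The same lower bound holds for the worst-case error over $\SW_{p,K}$ of any estimator of $\sT[\mu]$ from $N$ samples.
\end{enumerate}
\end{theorem}

For $p<2$, convergence is thus slower than every power of $N$ already for one layer. The reason for the lower bound is that a finite context cannot produce tokens of norm larger than $CM$, while the mean-field output has mass about $\exp(-M^{p_L})$ out there. The proof in Appendix~\ref{app:sample} also shows that the exponent in \eqref{eq:modulus} is optimal.

\subsection{Necessity of Gaussian Tails}\label{sec:converse}

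\citet{cole} looked for a set of measures on which all transformers are defined and which they all preserve. The next theorem identifies the largest such set, among convex sets that contain the standard Gaussian $\gamma$. It also gives a converse to their H\"older estimate. No regularity of $\mu$ is assumed. Put
\[
\SW_{2-}=\bigcap_{p<2}\SW_p,\qquad\mu^t=(1-t)\gamma+t\mu .
\]

\begin{theorem}\label{thm:converse}
Let $\mu$ be any probability measure on $\R^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every transformer is defined at $\mu^{1/2}$ if and only if $\mu\in\SW_{2-}$. Every transformer is defined on $\SW_{2-}$ and preserves it. Hence $\SW_{2-}$ is the largest convex set containing $\gamma$ on which all transformers are defined.
\item Every transformer of depth one is defined and $\sW$-H\"older continuous on $\{\mu^t:0\le t\le\frac12\}$ if and only if $\mu$ is sub-Gaussian.
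\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:sample}(a), every transformer is also ensemble consistent on $\SW_{2-}$. The proof of Theorem~\ref{thm:converse} is in Appendix~\ref{app:converse}.

\subsection{Transformers Past the Critical Depth}\label{sec:beyond}

A transformer of any depth is defined on every finite context. We now describe its behavior in the first layer that has no mean-field counterpart.

\begin{theorem}\label{thm:sink}
Let $p\in(1,2)$ be non-exceptional, let $\mu$ be regular of exponent $p$, and let $\sT$ be nondegenerate of depth $D+1$. There are $\delta,c,C>0$ such that the following holds with high probability. The set
\[
S=\{j:|\sT_D(\mu_N,x_j)|\ge\delta M\}
\]
has at most $N\exp(-cM^{p_D})$ elements. All but $o(N)$ of the tokens $x_i$ put a share $1-o(1)$ of their last-layer attention on $S$ and satisfy
\[
cM\le|\sT(\mu_N,x_i)|\le CM .
\]
\end{theorem}

A typical token therefore has bounded norm after $D$ layers and diverging norm after $D+1$. Rare tokens of very large norm that attract most of the attention are also seen in trained language models \citep{xiao,sun}. Those models use normalization, and we do not claim that the cause is the same.

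For isotropic data and identity weights, the limit can be computed at every depth. Define finite sets
\[
E_0=\{p\},\qquad E_{\ell+1}=E_\ell\cup\{p_\ell(\theta-1):\theta\in E_\ell\}\quad(0\le\ell<D).
\]

\begin{theorem}\label{thm:limit}
Let $1<p<2$ with $1\notin E_D$, and let $n$ be the number of elements of $E_D$ below $1$. Let $\mu$ have density proportional to $e^{-|x|^p}$. Let all layers have one head with $A=WV=I$, and let all $\phi_\ell$ be the identity. For every $L>D$ and $x\ne0$,
\[
\frac{\sT_L(\mu_N,x)}{(\log N)^{1/p}}\ \longrightarrow\ \bigl(2^L-2^{D+1}+n\bigr)\frac{x}{|x|}\qquad\text{in probability.}
\]
\end{theorem}

The condition $1\notin E_D$ excludes only countably many $p$. In the limit, the network keeps the direction of a token and discards its norm. The integer $n$ has jumps of its own. For example, $D=2$ for both $p=1.7$ and $p=1.8$, but $n=2$ in the first case and $n=1$ in the second.

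One might hope that the mean-field output is at least correct whenever it exists. This fails for a log-concave law with tail exponent arbitrarily close to $2$.

\begin{theorem}\label{thm:wrong}
Let $1<p<2$, and let $\mu$ be the law on $\R^2$ with density proportional to $\exp(-g^2/2-|z|^p)$. There is a transformer $\sT$, defined at $\mu$, such that
\[
\sT[\mu]=\delta_0\qquad\text{and}\qquad\PP\bigl(\sT[\mu_N]=\delta_1\bigr)\longrightarrow1 .
\]
\end{theorem}

The first layer of this transformer detects that the sample is bounded, through an error that is large only at a few extreme tokens. The later layers spread that error to all tokens. The three theorems are proved in Appendix~\ref{app:beyond}.

\subsection{Consequences for Retrieval and In-Context Learning}\label{sec:compute}

Continuity in $\sW$ limits what a fixed network can compute on long contexts. We now show that two such limits disappear just past the critical depth. We append to each token a \emph{tag}. The tags are iid and independent of the data, and their law does not depend on $N$.

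In the \emph{retrieval task}, token $i$ has content $(f_i,v_i)\in\{0,1\}\times[-1,1]$, and exactly one token is marked by $f_i=1$. A transformer \emph{retrieves at length $N$} if, for all contents and each position, the output at that position is within $\frac12$ of the marked value with probability at least $\frac23$ over the tags.

\begin{theorem}\label{thm:needle}
Let the tag be a real random variable that is regular of exponent $p$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $1<p<2$, the least depth of a transformer that retrieves at all large lengths is exactly $D(p)+2$.
\item If $p=2$, no transformer retrieves at all large lengths. For every sufficiently large $B$, the least depth of a $B$-bounded transformer that retrieves at length $N$ is $\log_3\log\log N+O(1)$.
\end{enumerate}
The lower bounds hold for arbitrary vector-valued tags with law in $\SW_p$. With high probability, the constructions have error at most $2/N$ for all contents and positions simultaneously.
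\end{theorem}

Part (b) shows that the same mechanism acts on Gaussian data. With bounded weights, a triple-logarithmic number of layers already lets one token control all outputs.

In the \emph{regression task}, $(X_i,Y_i)$ are iid in $\R^d\times[-1,1]$. Token $1$ is the query and has content $(X_1,0,1)$. Token $i\ge2$ has content $(X_i,Y_i,0)$. Following \citet{stone}, we call a transformer \emph{universally consistent} if, for every law of $(X_1,Y_1)$, its output at token $1$ converges in probability to $\E[Y_1\mid X_1]$ as $N\to\infty$.

\begin{theorem}\label{thm:stone}
Let $d\ge1$ and $1<p<2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the law of the tag is in $\SW_p$, no transformer of depth at most $D(p)$ is universally consistent. In particular, no transformer of any depth is universally consistent if the tags are sub-Gaussian or absent.
\item If the tag consists of two independent fair bits and a real variable that is regular of exponent $p$, there is a universally consistent transformer of depth $D(p)+3$.
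\end{enumerate}
\end{theorem}

Both constructions use $D(p)+1$ layers to give every token a coordinate $m\asymp(\log N)^{1/p}$. Since $m^2\gg\log N$, scores of size $m^2$ can single out one token. Since $1\ll m\ll\log N$, scores of size $m$ give a kernel smoother with slowly shrinking bandwidth. The details are in Appendix~\ref{app:compute}.

\section{Conclusion}

The mean-field description of a transformer without normalization is valid up to a depth determined by the tail exponent of the data, and that depth is finite for every exponent below $2$. Up to this depth, we have matching upper and lower bounds for stability and sample complexity. Past it, finite contexts generate a growing scale, which can make the mean-field prediction wrong and lets fixed weights solve tasks that are otherwise out of reach.

Some questions remain. Our results are asymptotic in $\log N$, and we have not tracked the constants needed to apply them at a given context length. Theorem~\ref{thm:limit} treats only the isotropic case; for general weights we expect a limit given by hard attention over a family of convex bodies. We also do not know whether training can find networks like those of Section~\ref{sec:compute}.

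\appendix

\section{Proofs}

We use two elementary facts repeatedly. First, a head averages its values. So if $\nu$ is supported in $B_R$ with $R\ge1$, and $\sT$ is $B$-bounded of depth $L$, then
\begin{equation}\label{eq:support}
\sT[\nu]\text{ is supported in the ball of radius }(3B^2)^{L+1}R .
\end{equation}
Second, if $E^+$ is the closed $1$-neighborhood of a set $E$, then the test function $(1-\operatorname{dist}(\cdot,E))_+$ gives
\begin{equation}\label{eq:sets}
\nu'(E^+)\ge\nu(E)-\sW(\nu,\nu').
\end{equation}
For $q>1$, we write $q^*=q/(q-1)$.

\subsection{Proofs for Section~\ref{sec:depth}}\label{app:depth}

\begin{proposition}\label{prop:block}
Let $1<q\le2$, let $G=\phi\diamond\Gamma$ be $B$-bounded, and let $\nu,\nu'\in\SW_{q,K}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $|G(\nu,x)|\le CK^{\frac{q+1}{q-1}}(1+|x|/K)^{\frac1{q-1}}$. With $K_+=C'K^{\frac{q+1}{q-1}}$, we have $G[\nu]\in\SW_{q(q-1),K_+}$, and $|G(\nu,x)|\le K_+$ for $|x|\le K$. Here $C,C'$ depend only on $q$ and $B$.
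\item If $R\ge1$ and $x,x'\in B_R$, then $|G(\nu,x)-G(\nu',x')|\le\exp(C_1R^{q^*})\bigl(\sW(\nu,\nu')^{1/2}+|x-x'|\bigr)$.
\item If $\sW(\nu,\nu')\le e^{-s}$ with $s\ge0$, then $\sW(G[\nu],G[\nu'])\le C\exp(-cs^{q-1})$.
\end{enumerate}
The constants in \textup{(ii)} and \textup{(iii)} depend only on $q$, $B$ and $K$.
\end{proposition}

\begin{proof}
The growth bound follows from Lemma~\ref{lem:cgf}(i) and the inequalities $1+KB|x|\le BK^2(1+|x|/K)$ and $1/(q-1)\ge1$. The rest of (i) follows from it and Lemma~\ref{lem:sw}(ii). Part (ii) follows from the Hessian bound in Lemma~\ref{lem:cgf}(i) and from Lemma~\ref{lem:cgf}(ii).

For (iii), let $(Y,Y')$ be an optimal coupling of $\nu$ and $\nu'$. On the event $Y,Y'\in B_R$, use (ii). On its complement, use the Cauchy--Schwarz inequality and the fact that, by (i), the outputs have bounded second moments. This gives
\[
\E|G(\nu,Y)-G(\nu',Y')|\le2\exp\bigl(C_1R^{q^*}-s/2\bigr)+C\exp\bigl(-\tfrac12(R/K)^q\bigr).
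\]
If $s\ge4C_1$, choose $R$ with $C_1R^{q^*}=s/4$. Then $R^q=(s/4C_1)^{q-1}$, and (iii) follows because $q-1\le1$. If $s<4C_1$, it follows from the bound on first moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The map $\phi_0$ is Lipschitz. It therefore acts on measures as a $\sW$-Lipschitz map, and it sends $\SW_{p,K}$ into some $\SW_{p,K_0}$ by Lemma~\ref{lem:sw}(ii). For $\ell<L$ we have $p_\ell>1$, so Proposition~\ref{prop:block} applies to block $\ell+1$ with $q=p_\ell$. Part (i) gives definedness, the output class, and boundedness. Iterating (iii) gives \eqref{eq:modulus}, since $\prod_{\ell<L}(p_\ell-1)=p_L/p$. Uniform continuity follows by induction from (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $\nu$ be regular of exponent $q$. Integrating over $B(r\xi/|\xi|,1)$ gives
\begin{equation}\label{eq:cgflower}
\Lambda_\nu(\xi)\ge(r-1)|\xi|-C(1+r^q)\qquad(r\ge0).
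\end{equation}

Suppose that $1<q<2$. Taking $r=(\epsilon|\xi|)^{1/(q-1)}$ with $\epsilon$ small yields $\Lambda_\nu(\xi)\ge c|\xi|^{q^*}-C$. Let $F(x)=x+U\nabla\Lambda_\nu(A^\top x)$ be a nondegenerate layer, with $U=WV$. By \eqref{eq:convex}, and because $q^*>2$,
\[
\ip{x}{AU^{-1}F(x)}\ge\Lambda_\nu(A^\top x)-C|x|^2\ge c|x|^{q^*}-C .
\]
For each $y$, the field $AU^{-1}(F(x)-y)$ thus points outward on large spheres, and Brouwer's theorem gives it a zero. So $F$ is surjective. The same inequality and Lemma~\ref{lem:cgf}(i) give
\begin{equation}\label{eq:twosided}
c|x|^{1/(q-1)}-C\le|F(x)|\le C(1+|x|)^{1/(q-1)}.
\end{equation}
That lemma also bounds the Lipschitz constant of $F$ on $B_R$ by a polynomial in $R$.

The map $F$ is real-analytic. Its Jacobian determinant is not identically zero, by surjectivity and Sard's theorem, so it vanishes only on a null set. By the inverse function theorem, preimages of null sets under $F$ are null. Lemma~\ref{lem:regular} now shows that $F_\#\nu$ is regular of exponent $q(q-1)$. By the same lemma, bi-Lipschitz bijections preserve regularity and its exponent. Hence $\sT_\ell[\mu]$ is regular of exponent $p_\ell$ for $\ell\le\min(L,D)$.

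If $L>D$, apply \eqref{eq:cgflower} to $\nu=\sT_D[\mu]$, for which $q\le1$. Letting $r\to\infty$ shows that $\Lambda_\nu(\xi)=\infty$ for $|\xi|>C$. The set $\{x:|A^\top x|>C\}$ has positive $\nu$-measure, so layer $D+1$ is not defined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
By Theorem~\ref{thm:stable}, it suffices to show that layer $D+1$ is almost surely undefined when all matrix entries are independent standard Gaussians. For fixed vectors $w$ and $x,y,z\ne0$,
\begin{equation}\label{eq:anti}
\PP\bigl(|\ip{x}{A_1y}|\le\delta|x||y|\bigr)\le2\sqrt\delta,\qquad\PP\bigl(|w+W_1V_1z|\le\delta|z|\bigr)\le2\sqrt\delta .
\end{equation}
To see this, condition on one of the two Gaussian factors, and use twice that a standard Gaussian falls in a given interval of length $2\sqrt\delta$ with probability at most $\sqrt\delta$.

Call a law $\nu$ \emph{$q$-heavy} if it is symmetric and, for each $\eta>0$, satisfies $\nu(|y|\ge r)\ge\exp(-r^{q+\eta})$ for all large $r$. The law $\mu$ is $p$-heavy. Suppose that $\ell\le D$ and that $\nu=\sT_\ell[\mu]$ is $q$-heavy with $q=p_\ell$. We condition on the first $\ell$ layers and study the next one.

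Fix $\eta>0$, and put $r=2^n$ and $\delta=n^{-4}$ with $n$ large. Fix $x\ne0$. By \eqref{eq:anti}, Fubini's theorem and Markov's inequality, with probability at least $1-4n^{-2}$ we have $|\ip{x}{A_1y}|\ge\delta|x|r$ on at least half of the $\nu$-mass of $\{|y|\ge r\}$. By symmetry, on this event
\begin{equation}\label{eq:generic}
\Lambda_\nu(A_1^\top x)\ge\delta|x|r-r^{q+\eta}-\log4 .
\end{equation}

Let $\ell<D$, so that $q>1$, and let $|x|\ge t:=r^{q-1+2\eta}$. For large $n$, the right side of \eqref{eq:generic} is at least $\delta|x|r/2$. Then \eqref{eq:convex} gives $|\nabla\Lambda_\nu(A_1^\top x)|\ge\delta r/(2\|A_1\|)$. Condition on all matrices except $W_1,V_1$ and use \eqref{eq:anti} again. With probability at least $1-6n^{-2}$,
\[
|\Gamma(\nu,x)|\ge\rho_n:=n^{-8}2^n/(2\|A_1\|).
\]
By Fubini, Markov and the Borel--Cantelli lemma, almost surely this holds for all large $n$ on at least half of the $\nu$-mass of $\{|x|\ge t\}$. Thus
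\[
\Gamma[\nu](|y|\ge\rho_n)\ge\tfrac12\exp\bigl(-2^{n(q-1+2\eta)(q+\eta)}\bigr).
\]
The map $\Gamma(\nu,\cdot)$ is odd. Letting $\eta\to0$ along a sequence shows that $\Gamma[\nu]$ is almost surely $q(q-1)$-heavy.

The induction therefore reaches $\ell=D$, where $q<1$. Take $\eta<1-q$. The right side of \eqref{eq:generic} tends to infinity, so Borel--Cantelli gives $\Lambda_\nu(A_1^\top x)=\infty$ almost surely for each $x\ne0$. By Fubini, almost surely this holds for $\nu$-almost every $x\ne0$, and $\nu\ne\delta_0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sample}}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
(a) Let $\kappa=1/(2d+4)$. By Lemma~\ref{lem:sw}(iii) and Markov's inequality, outside an event of probability at most $CN^{-\kappa}$ we have $\mu_N\in\SW_{p,2K}$ and $\sW(\mu_N,\mu)\le N^{-\kappa}$. In that case \eqref{eq:modulus} gives the bound. On the exceptional event, \eqref{eq:support} bounds the error by $C(1+\max_i|x_i|)$. The second moment of this quantity is at most $C(\log N)^2$, by Lemma~\ref{lem:sw}(i) and a union bound. The exceptional event thus contributes at most $CN^{-\kappa/2}\log N$, which is absorbed because $p_L\le p$.

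(b) Let $\mu\in\SW_{p,K_1}$ be regular, and put $R=K_1(2+\log N)^{1/p}$. With probability at least $\frac12$, all samples lie in $B_R$. If $\nu$ is supported in $B_R$, then $\sT[\nu]$ is supported in $B_{CR}$ by \eqref{eq:support}. Since $\sT[\mu]$ is regular of exponent $p_L$,
\begin{equation}\label{eq:gap}
\sW(\sT[\nu],\sT[\mu])\ge\sT[\mu]\bigl(|y|\ge CR+1\bigr)\ge\exp(-C'R^{p_L}).
\end{equation}
Taking $\nu=\mu_N$ proves the first claim.

For the second claim, choose a regular $\mu\in\SW_{p,K}$, which exists by rescaling. Let $\nu\in\SW_{p,K}$ be its image under projection onto $B_R$. Samples from $\mu$ and $\nu$ can be coupled to coincide with probability at least $\frac12$. So any estimator has, at $\mu$ or at $\nu$, expected error at least $\frac14\sW(\sT[\nu],\sT[\mu])$, and \eqref{eq:gap} applies. Finally, $\sW(\mu,\nu)\le\exp(-cR^p)$ for large $R$, so \eqref{eq:gap} shows that the exponent in \eqref{eq:modulus} cannot be increased.
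\end{proof}

\subsection{Proofs for Section~\ref{sec:converse}}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The set $\SW_{2-}$ is convex and contains $\gamma$. For fixed $L$, we have $L\le D(p)$ when $p$ is close to $2$, and $p_L\to2$ as $p\to2$. By Theorem~\ref{thm:stable}, every transformer is therefore defined on $\SW_{2-}$ and preserves it. The case $p=2$ of that theorem gives the ``if'' part of (b).

For the converses, let $\phi_0(x)=\sum_k|x^{(k)}|$, and let every layer be the scalar map $y\mapsto y+2\Lambda_\nu'(2y)$. Apply this network to $\mu^t$ with $t\le\frac12$, and let $\nu_\ell$ be the law after $\ell$ layers. It lives on $[0,\infty)$. No layer decreases a token, so the Gaussian part of $\mu^t$ gives
\begin{equation}\label{eq:gaussfloor}
\nu_\ell([s,\infty))\ge e^{-s^2}\qquad\text{for all $s\ge s_0$},
\end{equation}
with $s_0$ an absolute constant. In particular, if layer $\ell+1$ is defined, then $\Lambda_{\nu_\ell}$ is finite everywhere.

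(a) Let $\mu\notin\SW_{2-}$ and $t=\frac12$, and suppose that all layers are defined. There are $q\in(1,2)$ and $r_k\to\infty$ with $\nu_0([r_k,\infty))\ge\exp(-r_k^q)$, since otherwise $\mu$ would lie in every $\SW_q$ with $q<2$. Suppose that $\nu_\ell$ satisfies such a bound for large $k$, with $q>1$. By Lemma~\ref{lem:scalar}(i), all tokens $y\ge r_k^{q-1}$ are sent into $[r_k,\infty)$. By \eqref{eq:gaussfloor}, $\nu_{\ell+1}$ satisfies the bound with $2(q-1)$ in place of $q$. This doubles $2-q$, so we reach $q\le1$ after finitely many layers. At that point $\Lambda_{\nu_\ell}(2)\ge2r_k-r_k^q\to\infty$, a contradiction. The maximality of $\SW_{2-}$ follows, because a convex set that contains $\gamma$ and $\mu$ contains $\mu^{1/2}$.

(b) Let $\sT$ be the network above with one layer. Suppose that it is defined on the segment and that $\mu$ is not sub-Gaussian. Then $\mu$ has a finite mean, so $\sW(\mu^t,\gamma)\le Ct$. For every $\delta>0$ there are arbitrarily large $r$ with $\mu(|x|\ge r)\ge e^{-\delta r^2}$. Take $t=e^{-\delta r^2}$. By Lemma~\ref{lem:scalar}(i), all tokens $y\ge2\delta r$ are sent into $[r,\infty)$, so \eqref{eq:gaussfloor} gives $\sT[\mu^t]([r,\infty))\ge e^{-4\delta^2r^2}$. On the other hand, $\sT[\gamma]$ is sub-Gaussian, so $\sT[\gamma]([r-1,\infty))\le e^{-cr^2}$ for large $r$, with $c$ independent of $\delta$. If $4\delta^2<c$, then \eqref{eq:sets} gives
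\[
\sW(\sT[\mu^t],\sT[\gamma])\ge\tfrac12t^{4\delta}
\]
for arbitrarily small $t$. Since $\delta$ can be taken arbitrarily small, no H\"older estimate holds.
\end{proof}

\subsection{Proofs for Section~\ref{sec:beyond}}\label{app:beyond}

In the first two proofs, we work on the event that
\begin{equation}\label{eq:good}
\mu_N\in\SW_{p,2K}\quad\text{and}\quad\sW(\sT_\ell[\mu_N],\sT_\ell[\mu])\le\exp(-c_0M^{p_\ell})\quad\text{for }0\le\ell\le D,
\end{equation}
where $\mu\in\SW_{p,K}$. For small $c_0$, this event has high probability by Lemma~\ref{lem:sw}(iii), Theorem~\ref{thm:sample}(a) and Markov's inequality. On it, Theorem~\ref{thm:stable} places $\sT_\ell[\mu_N]$ in a fixed class $\SW_{p_\ell,K_\ell}$ for $\ell\le D$. By Lemma~\ref{lem:sw}(i) and \eqref{eq:support}, all tokens have norm at most $CM$ at any fixed depth.

\begin{proof}[Proof of Theorem~\ref{thm:sink}]
Put $q=p_D<1$, $\nu=\sT_D[\mu]$, $\hat\nu=\sT_D[\mu_N]$ and $y_i=\sT_D(\mu_N,x_i)$. The law $\nu$ is regular of exponent $q$. So we can fix $\delta>0$ such that, for large $N$ and all unit vectors $u$,
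\[
\nu(B(3\delta Mu,1))\ge2\exp(-c_0M^q).
\]
By \eqref{eq:sets} and \eqref{eq:good}, $\hat\nu(B(3\delta Mu,2))\ge\exp(-c_0M^q)$. Therefore
\[
\Lambda_{\hat\nu}(\xi)\ge(3\delta M-2)|\xi|-c_0M^q\qquad\text{for all }\xi .
\]
The bound on the size of $S$ follows from $\hat\nu\in\SW_{q,K_D}$.

Call $i$ \emph{typical} if $M^{-(1-q)/2}\le|y_i|\le M^{1/2}$. Since $\sW(\hat\nu,\nu)\to0$ and $\nu(\{0\})=0$, all but $o(N)$ indices are typical. Let $A,W,V$ be the weights of the last layer. For typical $i$ and $\xi=A^\top y_i$, we have $M|\xi|\ge cM^{(1+q)/2}\gg M^q$, and so $\Lambda_{\hat\nu}(\xi)\ge2\delta M|\xi|$. The attention that token $i$ puts outside $S$ is at most
\[
\exp\bigl(\delta M|\xi|-\Lambda_{\hat\nu}(\xi)\bigr)\le\exp(-\delta M|\xi|)=o(1).
\]
By \eqref{eq:convex}, $|\nabla\Lambda_{\hat\nu}(\xi)|\ge2\delta M$. Since $WV$ is invertible, $|y_i|\le M^{1/2}$, and $\phi_{D+1}$ is bi-Lipschitz, the output has norm at least $cM$.
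\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $|w|<1$ and $\eta>0$, the ball $B(Mw,\eta M)$ has $\mu$-mass at least $N^{-1+c}$ for large $N$, and the complement of $B_{(1+\eta)M}$ has mass at most $N^{-1-c}$. So the set $\{x_i/M\}$ converges in probability to $B_1$ in the Hausdorff distance. By passing to subsequences, we may treat a deterministic sequence of samples for which this convergence and \eqref{eq:good} hold.

Write $F_\ell=\sT_\ell(\mu_N,\cdot)$, and let $\Lambda_\ell$ be the cumulant generating function of $\sT_\ell[\mu_N]$. Each layer is the gradient of a strongly convex function, so $F_\ell$ is a homeomorphism. In particular, $|F_\ell|$ attains its maximum over a ball on the boundary sphere. The set $E_\ell$ has $2^\ell$ elements, the smallest is $p_\ell$, and the largest is $p$. The elements added in passing to $E_{\ell+1}$ all lie below $p_\ell$. Let $n_\ell(\theta)$ count the elements of $E_\ell$ below $\theta$.

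\emph{Step 1: the mean-field region.} By rotation invariance and \eqref{eq:twosided}, for $\ell\le D$ the vector $\sT_\ell(\mu,x)$ is a positive multiple of $x$, and its norm is $\asymp|x|^{p/p_\ell}$ for large $|x|$. We claim that for $0\le\theta<p_\ell$ and every fixed $C$,
\begin{equation}\label{eq:mfregion}
\sup_{|x|\le CM^{\theta/p}}|F_\ell(x)-\sT_\ell(\mu,x)|\longrightarrow0 .
\end{equation}
For $j<\ell$, the query $\sT_j(\mu,x)$ has norm $O(M^{\theta/p_j})$. By Lemma~\ref{lem:cgf}(ii) and \eqref{eq:good}, the empirical and mean-field heads differ at this query by at most $\exp(C'M^{\theta/(p_j-1)}-c_0M^{p_j}/2)$. This is smaller than every power of $1/M$, because $\theta<p_j(p_j-1)$. Each empirical layer is $O(M^2)$-Lipschitz, since $\nabla^2\Lambda_j$ is the covariance of a law on a ball of radius $O(M)$. This proves \eqref{eq:mfregion}.

\emph{Step 2: an induction over scales.} For $\ell\le D$ and $\theta\in(0,\infty)\setminus E_\ell$, we prove two statements.
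\begin{enumerate}[label=(\Alph*$_\ell$),leftmargin=3em]
\item If $\xi_N/M^{\min(\theta,p)/p}$ converges to a unit vector $u$, then $F_\ell(\xi_N)/M\to n_\ell(\theta)u$.
\item If $t_N\asymp M^{\theta-1}$ and $\xi_N/t_N$ converges to a unit vector $u$, then $\nabla\Lambda_\ell(\xi_N)/M\to n_\ell(\theta)u$.
\end{enumerate}
Statement (A$_0$) is immediate.

Assume (A$_\ell$). Pointwise convergence of convex functions implies locally uniform convergence of their gradients on open sets where the limit is differentiable \citep[Theorem~25.7]{rockafellar}. So for (B$_\ell$) it is enough to show that
\begin{equation}\label{eq:supportfn}
\frac{\Lambda_\ell(t_Nv)}{Mt_N}\longrightarrow n_\ell(\theta)|v|\qquad(v\ne0).
\end{equation}
Let $\theta>p$. Then $\log N=o(Mt_N)$, so the left side is $\max_i\ip{v}{F_\ell(x_i)}/M+o(1)$. The claim follows from (A$_\ell$), the Hausdorff convergence of the sample, and the maximum property of $|F_\ell|$.

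Let $\theta<p$, and choose $0<\theta_-<\theta<\theta_+$ such that $[\theta_-,\theta_+]$ does not meet $E_\ell$. Samples with $|x_i|\le M^{\theta_+/p}$ satisfy $|F_\ell(x_i)|\le(n_\ell(\theta)+o(1))M$. The other samples form a fraction at most $\exp(1-cM^{\theta_+})$ and have scores $O(M^\theta)$, so they contribute $o(1)$ to $\exp\Lambda_\ell(t_Nv)$. This gives the upper bound in \eqref{eq:supportfn}. By \eqref{eq:sets} and \eqref{eq:good}, a fraction at least $\exp(-2M^{\theta_-})$ of the samples lies within distance $2$ of $M^{\theta_-/p}v/|v|$. Applying (A$_\ell$) to them gives the lower bound.

Now let $\ell<D$ and $\theta\notin E_{\ell+1}$, and let $\xi_N$ be as in (A$_{\ell+1}$). Recall that $F_{\ell+1}=F_\ell+\nabla\Lambda_\ell\circ F_\ell$. If $\theta>p_\ell$, then $|F_\ell(\xi_N)|\asymp M$, and (B$_\ell$) at exponent $2$ gives
\[
F_{\ell+1}(\xi_N)/M\to(n_\ell(\theta)+2^\ell)u=n_{\ell+1}(\theta)u .
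\]
If $\theta<p_\ell$, then by Step~1 the vector $F_\ell(\xi_N)$ has limiting direction $u$ and norm $\asymp M^{\theta/p_\ell}=o(M)$. Now (B$_\ell$) at exponent $1+\theta/p_\ell\notin E_\ell$ gives
\[
F_{\ell+1}(\xi_N)/M\to n_\ell(1+\theta/p_\ell)u=n_{\ell+1}(\theta)u .
\]
This proves (A$_{\ell+1}$). The part of the induction with $\theta>p$ uses only exponents larger than $p$. It therefore continues for all $\ell>D$, with $n_\ell(\theta)=2^\ell$.

\emph{Step 3: a fixed query.} By \eqref{eq:mfregion}, $F_D(x)$ converges to a positive multiple of $x$. Statement (B$_D$) at exponent $1$ gives $F_{D+1}(x)/M\to nx/|x|$, where $n\ge1$. For each $\ell>D$, statement (B$_\ell$) at exponent $2$ shows that layer $\ell+1$ adds $2^\ell x/|x|$ to the limit. Summing over $D<\ell<L$ finishes the proof.
\end{proof}

In the remaining constructions, $\phi_0$ supplies a coordinate equal to $1$ and as many zero coordinates as we need. A head can use one coordinate as its query and a second as its key and value, and add a multiple of the result to any coordinate. If the key coordinate has law $\nu$, the head returns $\Lambda_\nu'(t)$ at the query $t$.

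\begin{proof}[Proof of Theorem~\ref{thm:wrong}]
Let $y=\kappa\relu(z-z_*)$ and $R=M/4$ be as in Lemma~\ref{lem:amplifier}, and put $r=R/2$. Tokens have coordinates $(1,g,y,w)$, with $w=y$ initially. Write $\Lambda_g$ and $\Lambda_w$ for the cumulant generating functions of the current laws of $g$ and $w$. The network performs the following steps.
\begin{enumerate}
\item Replace $w$ by $\relu(w-\Lambda_g'(y))$.
\item Repeat $k$ times: add $2\Lambda_w'(2y)$ to $w$. Here $k$ is the least integer with $2^k(2-p)\ge1$.
\item Add $2\Lambda_w'(2)$ to $w$, and output $\min(w,1)$.
\end{enumerate}
At $\mu$ we have $\Lambda_g'(y)=y$. So $w=0$ after the first step and at all later steps. Every layer is defined, since $(g,y)$ has all exponential moments, and $\sT[\mu]=\delta_0$.

At $\mu_N$, with high probability, $\Lambda_g'\le\max_ig_i\le2\sqrt{\log N}\le r$, and the law of $y$ has the property $\mathcal H(2,p)$ of Lemma~\ref{lem:amplifier}. After the first step, all tokens with $y\ge R$ have $w\ge r$. They form a fraction at least $\exp(-r^p)$.

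Suppose that a fraction at least $\exp(-r^q)$ has $w\ge r$, where $1<q<2$. By Lemma~\ref{lem:scalar}(i), one repetition of the second step gives $w\ge r$ to all tokens with $y\ge r^{q-1}$. These form a fraction at least $\exp(-r^{2(q-1)})$. So $2-q$ doubles, and after $k$ repetitions the fraction is at least $e^{-r}$. By Lemma~\ref{lem:scalar}(i) with $t=1$, the last step gives $w\ge r\ge1$ to every token.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compute}}\label{app:compute}

\begin{proof}[Proof of Theorem~\ref{thm:needle}]
\emph{Construction.} We use the notation of Lemma~\ref{lem:amplifier} and work on its event, which depends only on the tags. The first $\ell_*$ layers perform the updates $y\mapsto y+\Phi_{\nu_\ell}(y)$, each with two heads. Let $\Phi=\Phi_{\nu_{\ell_*}}$ and $m=\Phi(1)\ge M/4$. The next layer writes $\Phi(1)=m$ and $\Phi(f_i)=mf_i$ into two unused coordinates of token $i$. The last layer gives key $j$ the score $32\,m\cdot mf_j$ and the value $v_j$. Since $32m^2\ge2\log N$ for large $N$, the unmarked tokens receive total weight at most $1/N$. The error is at most $2/N$, the depth is $\ell_*+2$, and the weights are bounded independently of $N$.

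\emph{Lower bound.} We adapt the sensitivity argument of \citet{hahn} to unbounded tokens. Let the law of the tags be in $\SW_p$, and let $\sT$ be $B$-bounded of depth $L$. If $p<2$, assume that $L\le D+1$. If $p=2$, assume that $L\le\log_3\log\log N-C_*$ for a large constant $C_*$.

Consider two contexts with the same tags. Token $1$ is marked, with $v_1=1$ in one context and $v_1=-1$ in the other, and all other contents are zero. By Lemma~\ref{lem:sw}, there is a constant $K_0$ such that the following holds with probability at least $0.9$ for large $N$: after $\phi_0$, both empirical measures lie in $\SW_{p,K_0}$, and token $1$ has norm at most $K_0$. We work on this event. By \eqref{eq:support}, all tokens at all layers have norm at most $\rho=C^{L+1}M$.

Let $\bar K$ bound the norm of token $1$ and the mean norm of the tokens, at the input of every attention layer and in both contexts. If $p<2$, these inputs have passed through at most $D$ layers, so Proposition~\ref{prop:block}(i) gives $\bar K=O(1)$. If $p=2$, it gives bounds $K_{\ell+1}=CK_\ell^3$, so $\bar K\le C^{3^L}\le(\log N)^{1/4}$ when $C_*$ is large. In both cases $\rho\bar K=o(\log N)$. By the second inequality in \eqref{eq:convex}, the weight that any query gives to token $1$ is at most
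\[
N^{-1}\exp(2B\rho\bar K)\le N^{-1/2}.
\]

Let $\Delta_\ell$ be the largest distance between the two versions of a token $i\ge2$ after $\ell$ layers, so that $\Delta_0=0$. Deleting token $1$ from the keys changes a softmax average by at most $2\rho N^{-1/2}$. The remaining scores differ between the contexts by at most $2B\rho\Delta_\ell$, so the softmax weights differ by at most $4B\rho\Delta_\ell$ in $\ell^1$. Hence
\[
\Delta_{\ell+1}\le C\rho^2\bigl(\Delta_\ell+N^{-1/2}\bigr),\qquad\text{and so}\qquad\Delta_L\le(2C\rho^2)^LN^{-1/2}=o(1).
\]
If $\sT$ retrieved at length $N$, the two outputs at position $2$ would differ by at least $1$ with probability at least $\frac13$. This is a contradiction for large $N$. Every fixed transformer is $B$-bounded for some $B$, so all the lower bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stone}]
(a) Suppose that $\sT$ is universally consistent and has depth at most $D(p)$. Let $X$ be uniform on $[0,1]^d$, and let $Y=\pm\sin(2\pi kX^{(1)})$ for an integer $k\ge1$. Denote the law of a tagged token $i\ge2$ by $\mu_k^\pm$, and the tagged query by $\omega$. The law of $\omega$ depends on neither $k$ nor the sign.

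The contents are bounded. So by Lemma~\ref{lem:sw} there is one class $\SW_{p,K}$ that contains all $\mu_k^\pm$ and, with high probability, the empirical measure of the context. That empirical measure converges in probability to $\mu_k^\pm$ in $\sW$. By Theorem~\ref{thm:stable}, the output converges in probability to $\sT(\mu_k^\pm,\omega)$. Consistency therefore forces
\[
\sT(\mu_k^+,\omega)-\sT(\mu_k^-,\omega)=2\sin(2\pi kX_1^{(1)})\qquad\text{almost surely.}
\]
Exchanging the two halves of each period shows that $\sW(\mu_k^+,\mu_k^-)\le1/(2k)$. By uniform continuity, the left side tends to $0$ as $k\to\infty$. The law of the right side does not depend on $k$, a contradiction. Sub-Gaussian tags lie in every $\SW_p$, and $D(p)\to\infty$ as $p\to2$, which gives the last claim.

(b) Let $b_i,b_i'$ be the bits. As in the previous proof, $D+1$ layers store $m$ and $mb_i$ in token $i$. Here $m$ depends only on the tags. With high probability $M/4\le m\le CM$, by Lemma~\ref{lem:amplifier} and \eqref{eq:support}.

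Layer $D+2$ has two heads for each coordinate $t=X_i^{(k)}$ of the query. The first has scores $tb_j$ and values $(b_j,mb_j)$, and returns $(s_1(t),ms_1(t))$. The second has scores $t(b_j+b_j')$ and values $b_jb_j'=\relu(b_j+b_j'-1)$, and returns $s_2(t)$. If the four bit patterns were equally frequent, then $s_1=\sigma$ and $s_2=\sigma^2$, where $\sigma(t)=e^t/(1+e^t)$. With high probability the frequencies are $\frac14+O(N^{-1/3})$. Then $s_1-\sigma$ and $s_2-\sigma^2$ are $O(N^{-1/3})$ uniformly on $\R$.

Put $U_i=\sigma(X_i)\in(0,1)^d$, coordinatewise. Layer $D+3$ uses the label coordinate as the value, with the scores
\[
\sum_{k=1}^d\Bigl(2\,ms_1(X_i^{(k)})\,s_1(X_j^{(k)})-m\,s_2(X_j^{(k)})\Bigr)=m|U_i|^2-m|U_i-U_j|^2+o(1).
\]
The left side is bilinear in the stored coordinates, and the error is uniform in $i$ and $j$. The output at token $1$ is therefore
\[
\frac{\sum_{j\ge2}e^{-m|U_1-U_j|^2}Y_j}{1+\sum_{j\ge2}e^{-m|U_1-U_j|^2}}+o(1).
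\]
Let $\pi$ be the law of $U_1$. Since $\sigma$ is injective, $\E[Y_1\mid X_1]=g(U_1)$ for a bounded Borel function $g$. Condition on the tags and on $X_1$. By Chebyshev's inequality, with high probability both sums are within $N^{2/3}$ of their means. The kernel is at least $e^{-dm}\ge N^{-1/4}$, because $m=o(\log N)$. So the output equals
\[
\frac{\int e^{-m|U_1-u|^2}g(u)\,\pi(du)}{\int e^{-m|U_1-u|^2}\,\pi(du)}+o(1)
\]
with high probability.

It remains to show that this ratio tends to $g(U_1)$ almost surely as $m\to\infty$. The argument is standard \citep[cf.][]{greblicki}. The ratio is a weighted mean of the $\pi$-averages of $g$ over the balls $B(U_1,r)$, with weight $\pi(B(U_1,r))\,2mre^{-mr^2}dr$. The radii $r>\epsilon$ have weight at most $e^{-m\epsilon^2}$. The total weight is at least $\pi(B(U_1,\epsilon/2))e^{-m\epsilon^2/4}$, and $U_1$ lies in the support of $\pi$ almost surely. So the weight concentrates at $r=0$. By the Lebesgue--Besicovitch differentiation theorem, the ball averages converge to $g(U_1)$ almost surely as $r\to0$.
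\end{proof}

\section{Auxiliary Lemmas}

\subsection{Properties of Sub-Weibull Measures}

\begin{lemma}\label{lem:sw}
Let $0<p\le2$, and let $X\sim\mu\in\SW_{p,K}$ take values in $\R^d$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\PP(|X|\ge r)\le\exp(1-(r/K)^p)$. Each moment of $|X|$ is bounded in terms of $p$ and $K$, and $\E|X|\le K$ if $p\ge1$. If $\mu$ is the empirical measure of $N$ points, their norms are at most $K(1+\log N)^{1/p}$.
\item If $|Y|\le K'(1+|X|/K)^{p/q}$ with $K'\ge1$ and $0<q\le2$, then the law of $Y$ lies in $\SW_{q,4^{1/q}K'}$.
\item If $p\ge1$, then $\PP(\mu_N\notin\SW_{p,2K})\le3/N$ and $\E\,\sW(\mu_N,\mu)\le CN^{-1/(d+2)}$, where $C$ depends only on $p$, $K$ and $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the inequalities of Markov and Jensen. For (ii), we have $(|Y|/K')^q\le2+2(|X|/K)^p$. Thus $\E\exp(\frac12(|Y|/K')^q)\le e^2$, and the Cauchy--Schwarz inequality gives the claim.

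For (iii), the variable $\exp((|X|/2K)^p)$ has second moment at most $e$ and mean at most $\sqrt e<e-1$. Chebyshev's inequality gives the first bound. For laws with bounded fourth moment, \citet[Theorem~1]{fournier} bound $\E\,\sW(\mu_N,\mu)$ by a constant times $N^{-1/2}$, $N^{-1/2}\log(1+N)$, or $N^{-1/d}$, according as $d=1$, $d=2$, or $d\ge3$. This implies the second bound.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $\nu$ be regular of exponent $q$, and let $\kappa\ge1$. Let $F\colon\R^d\to\R^d$ be surjective, and suppose that preimages of null sets are null. Suppose also that $c|x|^\kappa-C\le|F(x)|\le C(1+|x|)^\kappa$ and $\Lip(F|_{B_R})\le C(1+R)^C$. Then $F_\#\nu$ is regular of exponent $q/\kappa$.
\end{lemma}

\begin{proof}
The measure $F_\#\nu$ has a density, and it lies in $\SW_{q/\kappa}$ by Lemma~\ref{lem:sw}(ii). Let $E\subset B(y,1)$ be a Borel set. Then $F^{-1}(E)\subset B_R$ with $R=C(1+|y|)^{1/\kappa}$. Since $F$ maps $F^{-1}(E)$ onto $E$, we have $\operatorname{vol}(E)\le\Lip(F|_{B_R})^d\operatorname{vol}(F^{-1}(E))$. Hence
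\[
\nu(F^{-1}(E))\ge c\,(1+R)^{-Cd}e^{-C(1+R)^q}\operatorname{vol}(E)\ge\exp\bigl(-C'(1+|y|)^{q/\kappa}\bigr)\operatorname{vol}(E).\qedhere
\]
\end{proof}

\subsection{Cumulant Generating Functions}

\begin{lemma}\label{lem:cgf}
Let $1<q\le2$ and $\nu,\nu'\in\SW_{q,K}$. Then $\Lambda_\nu$ is finite and real-analytic, and for all $\xi$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\nabla\Lambda_\nu(\xi)|+\|\nabla^2\Lambda_\nu(\xi)\|^{1/2}\le C_qK(1+K|\xi|)^{1/(q-1)}$;
\item $|\nabla\Lambda_\nu(\xi)-\nabla\Lambda_{\nu'}(\xi)|\le\exp\bigl(C_{q,K}(1+|\xi|)^{q^*}\bigr)\sW(\nu,\nu')^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Young's inequality gives
\begin{equation}\label{eq:young}
\int e^{t|y|}\,\nu(dy)\le\exp\bigl(1+(Kt)^{q^*}\bigr)\qquad(t\ge0),
\end{equation}
so $\Lambda_\nu$ is finite and analytic. Its gradient and Hessian are the mean and covariance of $\nu_\xi(dy)=e^{\ip{\xi}{y}-\Lambda_\nu(\xi)}\nu(dy)$.

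(i) By scaling, assume that $K=1$. Put $\rho=(1+4|\xi|)^{1/(q-1)}$. For $|y|\ge\rho$, inequality \eqref{eq:convex} gives $\ip{\xi}{y}-\Lambda_\nu(\xi)\le2|\xi||y|\le|y|^q/2$. Therefore
\[
\int|y|^2\,\nu_\xi(dy)\le\rho^2+\int|y|^2e^{|y|^q/2}\,\nu(dy)\le\rho^2+C_q .
\]

(ii) Put $t=1+|\xi|$ and $f(y)=(1,y)e^{\ip{\xi}{y}}$, so that $\|Df(y)\|\le te^{t|y|}$. Let $(Y,Y')$ be an optimal coupling, and let $Z=\max(|Y|,|Y'|)$. Since $|Y-Y'|\le2Z\le e^{2tZ}$,
\[
\E|f(Y)-f(Y')|\le t\,\E\bigl[|Y-Y'|^{1/2}e^{2tZ}\bigr]\le t\,\sW(\nu,\nu')^{1/2}\bigl(\E e^{4tZ}\bigr)^{1/2}.
\]
The last factor is bounded by \eqref{eq:young}. Write $\E f(Y)=(a,b)$ and $\E f(Y')=(a',b')$. Then
\[
\Bigl|\frac ba-\frac{b'}{a'}\Bigr|\le\frac1a\Bigl(|b-b'|+\Bigl|\frac{b'}{a'}\Bigr|\,|a-a'|\Bigr).
\]
Here $a\ge e^{-K|\xi|}$ by \eqref{eq:convex}, and $|b'/a'|$ is bounded by (i).
\end{proof}

\subsection{A Scalar Tail Amplifier}

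For a law $\nu$ on $[0,\infty)$ with finite $\Lambda_\nu$, define
\[
\Phi_\nu(y)=8\bigl(\Lambda_\nu'(2y)-\Lambda_\nu'(-2y)\bigr).
\]
This function is nondecreasing, vanishes at $0$, and is computed by two heads.

\begin{lemma}\label{lem:scalar}
Let $\nu$ be such a law, and let $t,r>0$ satisfy $\nu([r,\infty))\ge e^{-tr}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $2\Lambda_\nu'(2y)\ge r$ for all $y\ge t$.
\item If also $tr\ge1$ and $\nu(\{0\})\ge\frac12$, then $\Phi_\nu(y)\ge r$ for all $y\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By monotonicity, we may take $y=t$. By \eqref{eq:convex}, $2t\Lambda_\nu'(2t)\ge\Lambda_\nu(2t)\ge2tr-tr$, which is (i). For (ii), we have $\Lambda_\nu'(-2t)\le2\sup_{s\ge0}se^{-2ts}=1/(et)\le r/e$, and $8(\frac12-\frac1e)>1$.
\end{proof}

\begin{lemma}\label{lem:amplifier}
Let $1<p\le2$, let $z_1,\dots,z_N$ be iid real variables that are regular of exponent $p$, and let $R=M/4$. Say that a law $\nu$ on $[0,\infty)$ has property $\mathcal H(a,q)$ if
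\[
\nu(\{0\})\ge\tfrac12\qquad\text{and}\qquad\nu([r,\infty))\ge\exp\bigl(-\max\{1,(r/a)^q\}\bigr)\quad\text{for }0<r\le R .
\]
There are constants $\kappa>0$ and $z_*$ such that, with high probability, the empirical law $\nu_0$ of $y_i=\kappa\relu(z_i-z_*)$ has property $\mathcal H(2,p)$.

Define $\nu_{\ell+1}=(\mathrm{id}+\Phi_{\nu_\ell})_\#\nu_\ell$. Let $\ell_*=D(p)$ if $p<2$, and $\ell_*=\lceil\log_3\log\log N\rceil$ if $p=2$. On the event above, $\Phi_{\nu_{\ell_*}}(1)\ge R$ for large $N$.
\end{lemma}

\begin{proof}
Choose $z_*$ with $\PP(z_1>z_*)=0.45$, and $u_0>0$ with $\PP(z_1\ge z_*+u_0)\ge1.1/e$. By the lower bound on the density, there is $C_0$ such that $\PP(z_1\ge z_*+u)\ge1.1\exp(-C_0u^p)$ for $u\ge u_0$. With $\kappa=2C_0^{1/p}$,
\[
\PP(y_1\ge r)\ge1.1\exp\bigl(-\max\{1,(r/2)^p\}\bigr)\qquad(r>0).
\]
For $r\le R$ and large $N$, the exponential is at least $N^{-1/4}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with high probability the empirical distribution function is uniformly within $N^{-1/3}$ of the true one. This gives $\mathcal H(2,p)$.

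Suppose that $\nu_\ell$ has property $\mathcal H(a,q)$ with $a\ge1$ and $1<q\le2$. We claim that $\nu_{\ell+1}$ has property $\mathcal H(a_+,q(q-1))$, where $a_+=a^{(q+1)/(q-1)}$. The update fixes $0$ and decreases no token. This takes care of the atom at $0$ and of the range $r\le a$. For $a<r\le R$, put $t=r^{q-1}/a^q$. Then $t\le R$ and $tr=(r/a)^q\ge1$, so Lemma~\ref{lem:scalar}(ii) gives
\[
\nu_{\ell+1}([r,\infty))\ge\nu_\ell([t,\infty))\ge\exp\bigl(-\max\{1,(t/a)^q\}\bigr).
\]
Since $(t/a)^q=(r/a_+)^{q(q-1)}$, the claim follows.

After $\ell_*$ steps, either $p<2$ and $q\le1$, or $p=q=2$ and $a=2^{3^{\ell_*}}\ge R$. In both cases $\nu_{\ell_*}([R,\infty))\ge e^{-R}$ once $R\ge1$. Lemma~\ref{lem:scalar}(ii) with $t=1$ and $r=R$ finishes the proof.
\end{proof}

\end{document}
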